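\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{framed}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}

\title{A Short Proof of the Finito Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Defazio, Caetano and Domke showed that their Finito method minimizes a smooth,
strongly convex sum of $n$ terms at the rate $1-\frac{1}{2n}$ per step, once
$n$ is at least twice the condition number. We give a short proof of this
theorem, with the same step size, rate and constant. The proof tracks the gap
between the average objective value of the stored points and a quadratic lower
bound on the objective. It uses only the standard upper and lower quadratic
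bounds on each term, and it covers a wider range of step sizes than the
original.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Incremental gradient methods can converge linearly on strongly convex finite
sums if they remember something about each term. Finito \citep{finito} is one
of the simplest methods of this kind. It remembers one point and one gradient
per term, and steps from the average point against the average gradient.

Its convergence proof is much less simple than the method. The Lyapunov
function of \citet{finito} has four terms, and the change in each is computed
in a separate lemma. These computations leave sums of squared distances,
squared gradient differences and inner products between the two. The sums are
then cancelled with a variance decomposition and an interpolation inequality
for smooth strongly convex functions, which needs a proof of its own.

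We show that none of these sums has to appear. Two changes to the argument
remove them. First, we track the average of the objective over the stored
points, instead of the objective at their average. The expected change in this
quantity is known exactly. Second, we show that after a step, the quadratic
lower bound built from the stored points lies everywhere above a raised
tangent plane of the old lower bound. A plane is affine, so the only thing we
need to know about the next iterate is its mean.

\section{Algorithm}
\label{sec:algorithm}

The objective is
\[
f(w)=\frac{1}{n}\sum_{i=1}^{n}f_{i}(w),\qquad w\in\mathbb{R}^{m},
\]
where each $f_{i}$ is $s$-strongly convex, $s>0$, and has an $L$-Lipschitz
gradient $f_{i}'$. We use these assumptions in their usual form
\citep{nesterov}: for all $x$ and $y$,
\begin{equation}
\frac{s}{2}\nm{x-y}^{2}\;\leq\;f_{i}(x)-f_{i}(y)-\ip{f_{i}'(y)}{x-y}
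\;\leq\;\frac{L}{2}\nm{x-y}^{2}.
\label{eq:bounds}
\end{equation}

\noindent\textbf{Big data condition:} Following \citet{finito}, we say that
this condition holds with constant $\beta$ when $n\geq\beta L/s$.

\subsection{Additional notation}

The minimizer of $f$ is $w^{*}$. The stored points are
$\phi_{1},\dots,\phi_{n}$, and $\bar{\phi}=\frac{1}{n}\sum_{i}\phi_{i}$ is
their average. A superscript $(k)$ marks the iteration. The step size is set by
a constant $\alpha$, and we abbreviate
\[
\theta=1-\frac{1}{\alpha}.
\]

\subsection{The Finito algorithm}

Given starting points $\phi_{i}^{(0)}$, the method repeats the following for
$k=0,1,\dots$
\begin{framed}
\begin{enumerate}
\setlength{\itemsep}{1pt}
\item Form the iterate
\begin{equation}
w^{(k)}=\bar{\phi}^{(k)}-\frac{1}{\alpha sn}\sum_{i}f_{i}'(\phi_{i}^{(k)}).
\label{eq:w}
\end{equation}
\item Draw $j$ uniformly from $\{1,\dots,n\}$, independently of earlier draws.
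\item Put $\phi_{j}^{(k+1)}=w^{(k)}$ and record the gradient of $f_{j}$ there.
For $i\neq j$, put $\phi_{i}^{(k+1)}=\phi_{i}^{(k)}$.
\end{enumerate}
\end{framed}

The result we reprove is the main theorem of \citet{finito}.

\begin{thm}[Defazio, Caetano and Domke]
\label{thm:finito}
Suppose that $n\geq2L/s$, that $\alpha=2$, and that the starting points
$\phi_{i}^{(0)}$ are all equal. Then for every $k\geq0$,
\[
E\left[f(\bar{\phi}^{(k)})\right]-f(w^{*})\leq
\frac{3}{4s}\left(1-\frac{1}{2n}\right)^{k}\nm{f'(\bar{\phi}^{(0)})}^{2}.
\]
\end{thm}

They obtain it from a rate for general $\alpha$ (their Theorem~4), whose
hypotheses include $\alpha\geq2$ and $\beta\geq2$. In Section~\ref{sec:proof}
we prove that general rate too, assuming only
\begin{equation}
\alpha>1\qquad\text{and}\qquad L-s\leq\theta sn.
\label{eq:cond}
\end{equation}
Their hypotheses imply \eqref{eq:cond}, since they give
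$\theta\geq\frac{1}{2}$ and $L\leq\frac{1}{2}sn$.

The weaker assumption also allows longer steps. If the big data condition holds
with any $\beta>1$, then $\alpha=\beta/(\beta-1)$ satisfies \eqref{eq:cond},
and the resulting rate is $1-\frac{\beta-1}{\beta n}$ per step.

\section{Convergence proof}
\label{sec:proof}

Throughout this section \eqref{eq:cond} is in force, and we drop the
superscript $(k)$. Until Theorem~\ref{thm:rate}, $E$ averages over the index
$j$ drawn at step $k$, with the earlier draws fixed.

Each stored point gives a quadratic $R_{i}$, and we call their average $R$:
\[
R_{i}(x)=f_{i}(\phi_{i})+\ip{f_{i}'(\phi_{i})}{x-\phi_{i}}
+\frac{s}{2}\nm{x-\phi_{i}}^{2},
\qquad
R(x)=\frac{1}{n}\sum_{i}R_{i}(x).
\]
All of these have Hessian $sI$. By \eqref{eq:bounds}, $R_{i}\leq f_{i}$ and
$R\leq f$. We need one lemma on how a step moves $w$, and one on how it moves
$R$. The first is due to \citet{finito}.

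\begin{lem}
\label{lem:mean}
$E[w^{(k+1)}]-w=-\frac{1}{\alpha sn}f'(w)$.
\end{lem}
\begin{proof}
By \eqref{eq:w}, $w$ is the average of the $n$ vectors
$\phi_{i}-\frac{1}{\alpha s}f_{i}'(\phi_{i})$. The step removes the $j$th of
them, which has expectation $w$. It inserts $w-\frac{1}{\alpha s}f_{j}'(w)$,
which has expectation $w-\frac{1}{\alpha s}f'(w)$.
\end{proof}

\begin{lem}[Raised tangent plane]
\label{lem:plane}
For each choice of $j$ and every $x$,
\[
R^{(k+1)}(x)\geq R(w)+\ip{R'(w)}{x-w}
+\frac{1}{\alpha n}\bigl(f_{j}(w)-R_{j}(w)\bigr).
\]
\end{lem}
\begin{proof}
Let $h=f_{j}-R_{j}$ and $d=x-w$. The step replaces $R_{j}(x)$ by
$f_{j}(w)+\langle f_{j}'(w),d\rangle+\frac{s}{2}\nm{d}^{2}$. Expanding the
quadratics $R$ and $R_{j}$ around $w$ therefore gives
\[
R^{(k+1)}(x)=R(w)+\ip{R'(w)}{d}
+\frac{1}{n}\left[h(w)+\ip{h'(w)}{d}+\frac{sn}{2}\nm{d}^{2}\right].
\]
The function $h$ is non-negative. Since $R_{j}$ has Hessian $sI$, $h$ also
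satisfies the upper bound in \eqref{eq:bounds} with $L-s$ in place of $L$. So
\[
0\leq\theta\,h\!\left(w+\frac{d}{\theta}\right)
\leq\theta h(w)+\ip{h'(w)}{d}+\frac{L-s}{2\theta}\nm{d}^{2}.
\]
As $(L-s)/\theta\leq sn$, the square bracket is at least
$(1-\theta)h(w)=h(w)/\alpha$.
\end{proof}

\subsection*{Main proof}

We use the Lyapunov function
\[
V=F-R(w),\qquad\text{where}\qquad F=\frac{1}{n}\sum_{i}f(\phi_{i}).
\]
Note that $F$ evaluates the whole objective $f$ at each stored point. By
convexity, $f(\bar{\phi})\leq F$.

\begin{thm}
\label{thm:decrease}
$E[V^{(k+1)}]\leq\left(1-\frac{1}{\alpha n}\right)V$.
\end{thm}
\begin{proof}
The step overwrites a uniformly chosen point with $w$, so
\begin{equation}
E[F^{(k+1)}]=F-\frac{1}{n}\bigl(F-f(w)\bigr).
\label{eq:upper}
\end{equation}
By \eqref{eq:w},
$R'(w)=\frac{1}{n}\sum_{i}f_{i}'(\phi_{i})+s(w-\bar{\phi})
=(\alpha-1)s(\bar{\phi}-w)$.
Lemma~\ref{lem:mean} and the convexity of $f$ then give
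\[
\ip{R'(w)}{E[w^{(k+1)}]-w}
=-\frac{\theta}{n}\ip{f'(w)}{\bar{\phi}-w}
\geq-\frac{\theta}{n}\bigl(F-f(w)\bigr).
\]
Hence, taking the expectation of Lemma~\ref{lem:plane} at $x=w^{(k+1)}$,
\begin{equation}
E\left[R^{(k+1)}(w^{(k+1)})\right]\geq R(w)
-\frac{\theta}{n}\bigl(F-f(w)\bigr)
+\frac{1}{\alpha n}\bigl(f(w)-R(w)\bigr).
\label{eq:lower}
\end{equation}
Subtract \eqref{eq:lower} from \eqref{eq:upper} and use $1-\theta=1/\alpha$:
\[
E[V^{(k+1)}]\leq V-\frac{1}{\alpha n}\bigl(F-f(w)\bigr)
-\frac{1}{\alpha n}\bigl(f(w)-R(w)\bigr)
=V-\frac{1}{\alpha n}V.\qedhere
\]
\end{proof}

It remains to compare $V$ with the error and to compute its starting value.
Both steps follow \citet{finito}.

\begin{thm}
\label{thm:gap}
$F-f(w^{*})\leq\alpha V$.
\end{thm}
\begin{proof}
The minimizer of $R$ is
$z=\bar{\phi}-\frac{1}{sn}\sum_{i}f_{i}'(\phi_{i})$, and
$w=\theta\bar{\phi}+\frac{1}{\alpha}z$. We have
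$R(\bar{\phi})\leq f(\bar{\phi})\leq F$ and $R(z)\leq R(w^{*})\leq f(w^{*})$.
Since $R$ is convex, $R(w)\leq\theta F+\frac{1}{\alpha}f(w^{*})$, which
rearranges to the claim.
\end{proof}

\begin{thm}
\label{thm:rate}
Suppose that \eqref{eq:cond} holds and that the starting points are all equal.
Then for every $k\geq0$, with $c=1-\frac{1}{2\alpha}$,
\[
E\left[f(\bar{\phi}^{(k)})\right]-f(w^{*})
\;\leq\;E\left[F^{(k)}\right]-f(w^{*})
\;\leq\;\frac{c}{s}\left(1-\frac{1}{\alpha n}\right)^{k}
\nm{f'(\bar{\phi}^{(0)})}^{2}.
\]
\end{thm}
\begin{proof}
The first inequality is $f(\bar{\phi})\leq F$. By Theorem~\ref{thm:gap} and $k$
applications of Theorem~\ref{thm:decrease},
\[
E\left[F^{(k)}\right]-f(w^{*})\leq
\alpha\left(1-\frac{1}{\alpha n}\right)^{k}V^{(0)}.
\]
Let $g=f'(\bar{\phi}^{(0)})$. With equal starting points,
$F^{(0)}=f(\bar{\phi}^{(0)})$ and
$w^{(0)}-\bar{\phi}^{(0)}=-\frac{1}{\alpha s}g$, so
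\[
V^{(0)}=-\ip{g}{w^{(0)}-\bar{\phi}^{(0)}}
-\frac{s}{2}\nm{w^{(0)}-\bar{\phi}^{(0)}}^{2}
=\frac{\nm{g}^{2}}{\alpha s}-\frac{\nm{g}^{2}}{2\alpha^{2}s}
=\frac{c}{\alpha s}\nm{g}^{2}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:finito} is the case $\alpha=2$.

\section{Related work}
\label{sec:related}

The closest argument is the original one of \citet{finito}; the theorem also
appears in the thesis of \citet{thesis}. We take from it the lower bound $R$
and its evaluation at $w$, Lemma~\ref{lem:mean}, and the calculations in
Theorems~\ref{thm:gap} and~\ref{thm:rate}. What we replace is the proof of
expected decrease, which is nearly all of the original's length. In our
notation, their Lyapunov function is
\[
T=f(\bar{\phi})+\frac{s}{2n}\sum_{i}\nm{\bar{\phi}-\phi_{i}}^{2}-R(w).
\]
Bounding the change in $f(\bar{\phi})$ by smoothness produces an error
proportional to $L\sum_{i}\nm{w-\phi_{i}}^{2}$. To absorb it, they expand the
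remaining terms exactly and apply the interpolation inequality. The identity
\eqref{eq:upper} has no error term, and this is why the affine bound of
Lemma~\ref{lem:plane} is enough. We bypass their one-step inequality for $T$.
Its consequence $E[T^{(k)}]\leq(1-\frac{1}{\alpha n})^{k}T^{(0)}$ for equal
starting points still follows from Theorem~\ref{thm:decrease}, because
$T\leq V$ by strong convexity and $T^{(0)}=V^{(0)}$.

When $\alpha=1$, the iterate minimizes $R$ and the method is the lower bound
variant of MISO. \citet{miso} proves the rate $1-\frac{1}{3n}$ for it when
$\beta=2$. \citet{catalyst} add damping and a proximal term, and obtain a rate
$1-\tau$ with $\tau\geq\min\{\frac{s}{4L},\frac{1}{2n}\}$ and a leading factor
$1/\tau$. These analyses show that the minimum of $R$ rises in expectation, by
using its curvature to pay for the tilt that a step introduces. The ascent
lemma for SDCA \citep{sdca} does the same in the dual. Lemma~\ref{lem:plane}
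applies this idea at a point where $R'$ need not vanish, as Finito's step size
requires.

Averages of function values over a table occur in the Lyapunov function for
SAGA \citep{saga}, which contains $\frac{1}{n}\sum_{i}f_{i}(\phi_{i})$ where we
have $\frac{1}{n}\sum_{i}f(\phi_{i})$. Our use of convexity in
Theorem~\ref{thm:decrease} works because $w$ lies between $\bar{\phi}$ and the
minimizer of the quadratic model. This device is familiar from estimate
sequences \citep{nesterov} and from accelerated mini-batch SDCA \citep{asdca}.

Other analyses of Finito measure distance to the solution. \citet{jump} certify
quadratic Lyapunov functions through linear matrix inequalities.
\citet{comeback} need neither the big data condition nor strong convexity of
the individual terms. They bound $E\nm{w^{(k)}-w^{*}}^{2}$ using second moments
of the step. At $n=2L/s$ their single-sample step size is below
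$\frac{1}{3s}$, against $\frac{1}{2s}$ in Theorem~\ref{thm:finito}. These
results apply to more problems than ours, but to our knowledge they do not
recover Theorem~\ref{thm:finito} with its step size, rate and constant.

\section{Conclusion}
\label{sec:conclusion}

The Finito rate follows from an exact recursion for the average objective value
of the stored points, together with an affine bound on the updated lower model.
The argument keeps the original constants, bounds the larger quantity $F$ in
place of $f(\bar{\phi})$, and extends to every big data constant $\beta>1$. As
in the original theorem, the indices are sampled independently and there is no
proximal term.

\begin{thebibliography}{10}

\bibitem[Defazio(2015)]{thesis}
A.~Defazio.
\newblock \emph{New Optimisation Methods for Machine Learning}.
\newblock PhD thesis, Australian National University. arXiv:1510.02533, 2015.

\bibitem[Defazio et~al.(2014a)]{finito}
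A.~J. Defazio, T.~S. Caetano, and J.~Domke.
\newblock Finito: A faster, permutable incremental gradient method for big data
problems.
\newblock In \emph{ICML}, 2014a. arXiv:1407.2710.

\bibitem[Defazio et~al.(2014b)]{saga}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien.
\newblock SAGA: A fast incremental gradient method with support for
non-strongly convex composite objectives.
\newblock In \emph{NIPS}, 2014b. arXiv:1407.0202.

\bibitem[Hu et~al.(2017)]{jump}
B.~Hu, P.~Seiler, and A.~Rantzer.
\newblock A unified analysis of stochastic optimization methods using jump
system theory and quadratic constraints.
\newblock In \emph{COLT}, 2017. arXiv:1706.08141.

\bibitem[Lin et~al.(2015)]{catalyst}
H.~Lin, J.~Mairal, and Z.~Harchaoui.
\newblock A universal catalyst for first-order optimization.
\newblock In \emph{NIPS}, 2015. arXiv:1506.02186.

\bibitem[Mairal(2015)]{miso}
J.~Mairal.
\newblock Incremental majorization-minimization optimization with application
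to large-scale machine learning.
\newblock \emph{SIAM Journal on Optimization}, 25(2):829--855, 2015.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov.
\newblock \emph{Introductory Lectures on Convex Optimization: A Basic Course}.
\newblock Kluwer, 2004.

\bibitem[Qian et~al.(2019)]{comeback}
X.~Qian, A.~Sailanbayev, K.~Mishchenko, and P.~Richt\'arik.
\newblock MISO is making a comeback with better proofs and rates.
\newblock arXiv:1906.01474, 2019.

\bibitem[Shalev-Shwartz and Zhang(2013a)]{sdca}
S.~Shalev-Shwartz and T.~Zhang.
\newblock Stochastic dual coordinate ascent methods for regularized loss
minimization.
\newblock \emph{Journal of Machine Learning Research}, 14:567--599, 2013a.

\bibitem[Shalev-Shwartz and Zhang(2013b)]{asdca}
S.~Shalev-Shwartz and T.~Zhang.
\newblock Accelerated mini-batch stochastic dual coordinate ascent.
\newblock In \emph{NIPS}, 2013b.

\end{thebibliography}

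\end{document}
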